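\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.2em,itemsep=2pt}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\ts}{\tau^{*}}
\newcommand{\Ra}{\widetilde R}
\newcommand{\Da}{\widetilde D}
\newcommand{\En}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\title{Reverse inequalities for the Bergsma--Dassios sign covariance:
a square-function identity and sharp logarithmic bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The sign covariance of any bivariate law splits as $\ts=12\Da+24\Ra$, where
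$\Da$ and $\Ra$ are the tie-symmetrised Hoeffding and
Blum--Kiefer--Rosenblatt components.  A dependent law can have $\Da=0$.  We
ask the opposite question: how far can $\Da$ dominate $\Ra$?  The ratio is
unbounded, but only logarithmically.  Every dependent law satisfies
\[
 \ts\leq\text{const}\cdot\Ra\log(1/\Ra),
\]
and the logarithm can be replaced by $\log m$ if one variable takes $m$
values.  Both orders are attained.  Over laws bounded by $K$ times the product
of their margins, with or without ties, the supremum of $\Da/\Ra$ is
asymptotic to $2\log K$.  The upper bounds come from writing the
Blum--Kiefer--Rosenblatt functional as the integral of a Littlewood--Paley
square function against the \emph{joint} law.  Lacunary Fourier series give
the lower bounds.  For atomless margins it follows that whatever the
sign-covariance test detects with $n$ observations, the
Blum--Kiefer--Rosenblatt test detects with $n\log n$, and that no smaller
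order suffices.
\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 62H20; secondary
62H05, 62G10, 42B25.

\section{Introduction and main results}

Three standard rank tests of independence integrate the same squared
discrepancy, each against a different measure.  After scaling they have the
same limiting null distribution, so it is natural to treat them as
interchangeable.  This paper determines how much can be lost by using the
product of the margins as the integrating measure.

Let $(X_i,Y_i)$ be independent copies of a real pair $(X,Y)$ with distribution
function $F$, and put $\Delta=F-F_XF_Y$.  The functionals of
\citet{Hoeffding} and \citet{BKR} are
\[
 D=\int\Delta^2\,dF,\qquad R=\int\Delta^2\,dF_X\,dF_Y.
\]
Let $a(z)=\operatorname{sign}(|z_1-z_2|+|z_3-z_4|-|z_1-z_3|-|z_2-z_4|)$.  The
sign covariance of \citet{BD14} and the component $\Ra$ of \citet{BD26} are
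\[
\begin{aligned}
 \ts&=\E\{a(X_1,X_2,X_3,X_4)\,a(Y_1,Y_2,Y_3,Y_4)\},\\
 9\Ra&=\E\{a(X_1,X_2,X_3,X_4)\,a(Y_1,Y_2,Y_5,Y_6)\}.
\end{aligned}
\]
The other component $\Da$ is determined by
\begin{equation}\label{eq:decomp}
 \ts=12\Da+24\Ra.
\end{equation}
By \citet[Thm.~1 and Prop.~17]{BD26}, $\Da\geq0$ and $0\leq\Ra\leq1/36$ for
every law, $\Ra=0$ exactly under independence, and $(\Da,\Ra)=(D,R)$ for
atomless margins.  In that case \eqref{eq:decomp} goes back to
\citet{Yanagimoto} and \citet{DHS}.

The known comparisons bound $\ts$ from below.  \citet{GH} obtain
$\ts\geq2R$, and \citet{BD26} obtain $\ts\geq24\Ra\geq\frac83R$.  The
coefficient $24$ is attained by Yanagimoto's dependent law with $D=0$;
\citet{EZfast} gives further such laws.  From above, \citet{BD26} show that
$\Da=\Ra$ for tables with a binary margin.  The only other upper comparisons
we know are elementary: $D\leq KR$ when the copula density is at most $K$, and
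$D=O(R^{1/2})$ for atomless margins, by Lipschitz continuity of copulas.

We ask whether dependence can be carried almost entirely by $\Da$.  With ties,
the choice of $\Ra$ rather than $R$ matters.  The table
$\operatorname{diag}(t,1-t)$ has $\ts=4t^2(1-t)^2$ and $R=t^4(1-t)^2$, so no
nearly linear bound in terms of $R$ is possible.

The question also bears on power.  \citet{SDH} show that all three tests are
rate optimal along certain families of local alternatives, and \citet{BG}
compute local Bahadur efficiencies of pattern-based tests.
\citet{EZpatterns} observes that under independence the three statistics
differ only in lower-order terms, and asks what role these terms play under
alternatives.  We find that they can be worth an unbounded factor in sample
size even against the universally consistent Blum--Kiefer--Rosenblatt test.

\step{Notation.}
Logarithms are natural, and $Z$ is a standard normal variable.  We write
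$x\lesssim y$ if $x$ is at most an absolute constant times $y$, and
$x\asymp y$ if $x\lesssim y\lesssim x$.

\subsection{Main results}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item Every dependent bivariate law satisfies
\[
 \boxed{\qquad\Da\lesssim\Ra\log(1/\Ra).\qquad}
\]
For atomless margins, $D\leq2R\log(1/R)$.
\item If $X$ or $Y$ takes at most $m\geq2$ values, then
$\Da\lesssim\Ra\log m$.
\item Both orders are exact.  For all small $\rho>0$ and all large $m$,
\[
 \sup_{\Ra\geq\rho}\frac{\Da}{\Ra}\asymp\log\frac1\rho,
 \qquad
 \sup_{\text{dependent }m\times m\text{ tables}}\frac{\Da}{\Ra}\asymp\log m.
\]
The first order is attained by copulas with smooth densities, and the second
by tables with uniform margins.
\end{enumerate}
\end{theorem}

Under a density bound we also determine the leading constant.  Let $M(K)$ be
the supremum of $\Da/\Ra$ over dependent laws with
$P_{X,Y}\leq K\,P_X\otimes P_Y$.  Let $M_0(K)$ be the same supremum restricted
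to atomless margins.

\begin{theorem}[Sharp constant under a density bound]\label{thm:density}
As $K\to\infty$,
\[
 \boxed{\qquad M(K)\sim2\log K,\qquad M_0(K)=2\log K+O(\log\log K).\qquad}
\]
Hence $24\Ra\leq\ts\leq\{24+o(1)\}\Ra\log K$ uniformly over these laws, and
neither coefficient can be improved.
\end{theorem}

\step{Statistical consequence.}
There are sequences of smooth alternatives along which the sign-covariance
test has power tending to one, while the power of the Blum--Kiefer--Rosenblatt
test tends to its level.  A logarithmic increase in sample size always closes
the gap.  Proposition~\ref{prop:tests} gives the precise statement.

\subsection{The reweighting identity}

Let $(U,V)$ have a copula $C$ with bounded density $c$, so that
$\Delta(u,v)=C(u,v)-uv$.  For a bounded function $\phi$ on $[0,1]$, put
\[
 \bar\phi=\int_0^1\phi,\qquad
 w_\phi(v)=\int_0^1\phi(u)c(u,v)\,du,\qquad
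 f_\phi(v)=\int_0^1\phi(u)\,\partial_u\Delta(u,v)\,du.
\]
Thus $f_\phi(v)$ is the covariance of $\phi(U)$ and $\1\{V\leq v\}$.

\begin{lemma}[reweighting identity]\label{lem:reweight}
We have $f_\phi'=w_\phi-\bar\phi$ almost everywhere, and
\[
 \int_0^1f_\phi^2\,w_\phi\,dv=\bar\phi\int_0^1f_\phi^2\,dv.
\]
\end{lemma}

\begin{proof}
The first claim follows from $\partial_u\Delta(u,v)=\int_0^v\{c(u,y)-1\}\,dy$.
The two sides of the identity therefore differ by $\int_0^1f_\phi^2f_\phi'$,
which is zero because $f_\phi(0)=f_\phi(1)=0$.
\end{proof}

\step{Proof strategy.}
Section~\ref{sec:heat} applies Lemma~\ref{lem:reweight} to heat kernels at
every position and scale.  Each scale then carries the same energy under the
joint law as under the product law, and the logarithm is the cost of adding
the scales.  Section~\ref{sec:tables} shows that random tie-breaking changes
$\Da$ by only $O(\Ra)$, and deduces the upper bounds for finite tables.
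Section~\ref{sec:sharp} treats general laws and constructs the examples.

Several tools are borrowed from harmonic analysis.  Weighted lower estimates
for square functions were developed by \citet{CWW}, among others.  The use of
a Bellman function along the heat flow follows \citet{PV}; see \citet{BO} for
square functions.  Riesz products with frequencies near a hyperbola come from
\citet{Halasz} and \citet{Temlyakov}.  Removing a constant term by a cyclic
shift is familiar in discrepancy theory \citep{Bilyk}.

\section{Heat-flow estimates for copulas with bounded density}
\label{sec:heat}

In this section $c$ is a bounded copula density with $R>0$.  Let $\varphi_t$
be the $N(0,t)$ density and let
\[
 p_t(s,u)=\sum_{k\in\mathbb Z}\{\varphi_t(s-u+2k)+\varphi_t(s+u+2k)\}
\]
be the reflecting heat kernel on $[0,1]$.  It is positive and symmetric, and
integrates to one in each variable.  Give $\Omega=(0,1)\times(0,\infty)$ the
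measure $ds\,dt$, and put
\[
 d(s)=\operatorname{dist}(s,\mathbb Z),\qquad
 \sigma(s,t)=\{d(s)/\sqrt t\}^{1/2}.
\]
For bounded $g$ on $[0,1]$, with odd $2$-periodic extension $g^{\rm o}$,
define
\[
 \nabla g(s,t)=(\varphi_t'*g^{\rm o})(s)
 =-\int_0^1\partial_up_t(s,u)\,g(u)\,du.
\]
This operator sends $\sin\pi ku$ to $\pi ke^{-\pi^2k^2t/2}\cos\pi ks$, so
\begin{equation}\label{eq:parseval}
 \int_\Omega\nabla g\,\nabla h=\int_0^1gh.
\end{equation}
On functions of $(u,v)$, $\nabla$ acts in $u$.  From now on put $h=\Delta c$
and
\[
 w(s,t,v)=\int_0^1p_t(s,u)c(u,v)\,du,\quad
 \En(s,t)=\int_0^1(\nabla\Delta)^2\,dv,\quad
 b(s,t)=\int_0^1\nabla\Delta\,\nabla h\,dv.
\]
By \eqref{eq:parseval}, $\int_\Omega\En=R$ and $\int_\Omega b=D$.

\begin{proposition}[three copula bounds]\label{prop:copula}
Let $0<\eps\leq1/2$.
\begin{enumerate}
\item $D\leq2R\log(1/R)$.
\item $D\lesssim\log(1/\eps)\,\bigl(R+\eps\int_\Omega\sigma\En\bigr)$.
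\item For $K\geq3$ there are numbers $\Lambda_K=2\log K+4\log\log K+O(1)$ such
that $c\leq K$ implies $D\leq\Lambda_KR$ and
\[
 \sqrt D\leq\Bigl(\Lambda_K\int_{\{\sigma>1/\eps\}}\En\Bigr)^{1/2}
 +O\bigl(\sqrt{R\log(1/\eps)}\bigr).
\]
\end{enumerate}
\end{proposition}

We first derive the square-function identity and two lemmas.  Since
$\Delta(0,v)=\Delta(1,v)=0$, integration by parts gives
$\nabla\Delta(s,t,\cdot)=f_\phi$ with $\phi=p_t(s,\cdot)$.
Lemma~\ref{lem:reweight} therefore yields, at every point of $\Omega$,
\begin{equation}\label{eq:key}
 \boxed{\qquad\En(s,t)=\int_0^1(\nabla\Delta)^2\,w\,dv.\qquad}
\end{equation}
In particular $R=\int S^2\,dC$, where
$S(u,v)^2=\int_\Omega p_t(s,u)(\nabla\Delta)^2$ is the Littlewood--Paley
square function of $\Delta(\cdot,v)$.  So $R$, like $D$, is an integral
against the joint law.

Put $j_t=(\partial_up_t)^2/p_t$ and
$J(s,t)=\iint j_t(s,u)\,\Delta^2c\,du\,dv$.  Cauchy--Schwarz in $u$ gives
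$(\nabla h)^2\leq w\int j_t\,\Delta^2c\,du$.  Cauchy--Schwarz in $v$ and
\eqref{eq:key} then give
\begin{equation}\label{eq:bEJ}
 b^2\leq\En J\qquad\text{on }\Omega.
\end{equation}

\begin{lemma}[information bounds]\label{lem:fisher}
For $t>0$ and $0<\eps\leq1/2$,
\[
 \int_0^1J(s,t)\,ds\leq\frac Dt,\qquad
 \int_\Omega\frac{J}{1+\eps\sigma}\lesssim D\log\frac1\eps.
\]
\end{lemma}

\begin{proof}
It suffices to prove both bounds with $j_t(s,u)$ in place of $J$ and $1$ in
place of $D$.  By symmetry take $0<u\leq1/2$.  The function $p_t(\cdot,u)$ is
the density of $T=\operatorname{dist}(u+\sqrt tZ,2\mathbb Z)$, whose score
with respect to $u$ is $t^{-1/2}\E(Z\mid T)$.  For $\psi\geq0$, Jensen's
inequality gives
\begin{equation}\label{eq:score}
 \int_0^1j_t(s,u)\psi(s)\,ds=\frac1t\E\{\E(Z\mid T)^2\psi(T)\}
 \leq\frac1t\E\{Z^2\psi(T)\}.
\end{equation}
Taking $\psi=1$ proves the first bound.

For $t\geq u^2$, put $x=u/\sqrt t\leq1$ and $W=|x+Z|$.  Then $T$ is a function
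of $W$, and $\E(Z\mid W)=W\tanh(xW)-x$ has mean zero.  Hence
\[
 \E\{\E(Z\mid T)^2\}\leq\operatorname{Var}\{W\tanh(xW)\}
 \leq x^2\E W^4\leq10u^2/t.
\]
These times contribute at most $\int_{u^2}^\infty10u^2t^{-2}\,dt=10$ to the
second bound.

For $t<u^2$, note that $d(T)=d(u+\sqrt tZ)$.  Thus
$\sigma(u,t)\leq\sigma(T,t)+|Z|^{1/2}$, and so
$1+\eps\sigma(u,t)\leq(1+|Z|^{1/2})\{1+\eps\sigma(T,t)\}$.  By
\eqref{eq:score}, these times contribute at most a constant times
\[
 \int_0^{u^2}\frac{dt}{t\{1+\eps\sigma(u,t)\}}
 =4\int_1^\infty\frac{dy}{y(1+\eps y)}=4\log(1+1/\eps).\qedhere
\]
\end{proof}

The next lemma produces the constant $2$ in Theorem~\ref{thm:density}.

\begin{lemma}[weighted energy bound]\label{lem:bellman}
Let $c\leq K$ and $\kappa>0$, and put $\ell(x)=3+\log(1+x/\kappa)$.  Then
\[
 \int_0^1\!\!\int_\Omega\frac{(\nabla h)^2}{w+\kappa}\,ds\,dt\,dv
 \leq2\{\ell(K)+\log\ell(K)\}\,D.
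\]
\end{lemma}

\begin{proof}
Define a positive concave function $\Phi$ on $[0,\infty)$ by
$\Phi(0)=\kappa/2$ and $\Phi'=1/(\ell+\log\ell)$.  Differentiation gives
\[
 \Psi(x):=\frac{2\Phi'(x)^2}{|\Phi''(x)|}=\frac{2(x+\kappa)\ell}{\ell+1}.
\]
The function $2(x+\kappa)/(\ell+1)$ equals $\Phi$ at zero.  Since $\ell\geq3$,
its derivative satisfies $2\ell/(\ell+1)^2\geq1/\ell\geq\Phi'$.  Consequently
$\Phi(x)+\Psi(x)\leq2(x+\kappa)$.

Consider $B(y,x)=y^2/\Phi(x)$.  With $z=y\Phi'\dot x/\Phi$, half its Hessian
in the direction $(\dot y,\dot x)$ equals
\begin{equation}\label{eq:hessian}
 \frac{(\dot y-z)^2}{\Phi}+\frac{z^2}{\Psi}
 \geq\frac{\dot y^2}{\Phi+\Psi}\geq\frac{\dot y^2}{2(x+\kappa)}.
\end{equation}
Fix $v$ and put $h_t=\varphi_t*h^{\rm o}$.  Both $h_t$ and $w$ solve
$\partial_t=\frac12\partial_s^2$, and $B(h_t,w)$ is even about $s=0$ and
$s=1$.  Integration by parts therefore leaves no boundary terms, and
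\eqref{eq:hessian} gives
\[
 -\frac d{dt}\int_0^1B(h_t,w)\,ds
 \geq\int_0^1\frac{(\nabla h)^2}{2(w+\kappa)}\,ds.
\]
As $B\geq0$, the integral of the left side over $t>0$ is at most
$\int_0^1h^2/\Phi(c)\,du$, by bounded convergence at $t=0$.  Concavity gives
$\Phi(c)\geq c\,\Phi'(K)$, so $h^2/\Phi(c)\leq\Delta^2c/\Phi'(K)$.  Now
integrate over $v$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:copula}]
We may assume $D>0$.

\step{Part (i).}
Since $|\Delta|\leq1/4$, we have $R\leq1/16$.  Split $D=\int_\Omega b$ at
$t=R$ and $t=1$.  By the sine expansion, the times $t<R$ contribute
\[
 \iint(\Delta-\varphi_{2R}*\Delta^{\rm o})\,h\,du\,dv.
\]
We have $-v\leq\partial_u\Delta^{\rm o}\leq1-v$, so $\Delta^{\rm o}(\cdot,v)$
is a linear function plus a $\frac12$-Lipschitz function.  The bracket is
therefore bounded by $\frac12\sqrt{2R}\,\E|Z|=\sqrt{R/\pi}$, and the
contribution by $\sqrt{RD/\pi}$.

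By \eqref{eq:bEJ} and Lemma~\ref{lem:fisher}, the times $R\leq t\leq1$
contribute at most $\sqrt{RD\log(1/R)}$.  For $t>1$, the sine expansion gives
$\int_0^1\En\,ds\leq\pi^2e^{-\pi^2t}R$, so these times contribute at most
$\sqrt{RD}\int_1^\infty\pi e^{-\pi^2t/2}\,dt<0.01\sqrt{RD}$.  Altogether,
\[
 \sqrt{D/R}\leq\sqrt{\log(1/R)}+0.6\leq\sqrt{2\log(1/R)}.
\]

\step{Part (ii).}
By \eqref{eq:bEJ},
$D^2\leq\int_\Omega(1+\eps\sigma)\En\cdot\int_\Omega J/(1+\eps\sigma)$.  Apply
Lemma~\ref{lem:fisher}.

\step{Part (iii).}
Take $\kappa=1/\log K$ and $\Lambda_K=2(1+\kappa)\{\ell(K)+\log\ell(K)\}$,
which has the stated expansion.  Use Cauchy--Schwarz with weight $w+\kappa$,
followed by \eqref{eq:key} and Lemma~\ref{lem:bellman}.  For every measurable
$\Omega'\subset\Omega$ this gives
\[
 \Bigl(\int_{\Omega'}b\Bigr)^2\leq\Lambda_KD\int_{\Omega'}\En.
\]
The choice $\Omega'=\Omega$ proves $D\leq\Lambda_KR$.  For the second
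assertion take $\Omega'=\{\sigma>1/\eps\}$.  On its complement
$1+\eps\sigma\leq2$, so \eqref{eq:bEJ} and Lemma~\ref{lem:fisher} bound the
remaining integral of $b$ by $O(\sqrt{RD\log(1/\eps)})$.
\end{proof}

To apply parts (ii) and (iii) to tables, we need to control the fine-scale
energy of piecewise linear functions.  Let $\delta$ range over
$\{2^{-1},2^{-2},\ldots\}$.  For $g$ of bounded variation on $(0,1)$, put
\[
 E_\delta=\{x\in(0,1):\delta/4<d(x)<2\delta\},\qquad
 V_\delta(g)=|dg|(E_\delta).
\]

\begin{lemma}[variation bound]\label{lem:variation}
$\int_\Omega\sigma(\nabla g)^2\lesssim\|g\|_2^2+\sum_\delta\delta\,V_\delta(g)^2$.
\end{lemma}

\begin{proof}
Where $t\geq d(s)^2$ we have $\sigma\leq1$, and \eqref{eq:parseval} applies.
The rest of $\Omega$ is covered by the regions $\delta/2<d(s)\leq\delta$,
$t<\delta^2$.  On such a region, split
$\nabla g=\int\varphi_t'(s-x)g^{\rm o}(x)\,dx$ at $|x-s|=\delta/4$.

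The inner part equals
$\int_{|x-s|<\delta/4}\{\varphi_t(s-x)-\varphi_t(\delta/4)\}\,dg(x)$.  It is
dominated by $\varphi_t*(\1_{E_\delta}|dg|)$, whose squared $L^2$ norm is at
most $t^{-1/2}V_\delta^2$.  It therefore contributes at most
$\delta^{1/2}V_\delta^2\int_0^{\delta^2}t^{-3/4}\,dt=4\delta V_\delta^2$.

Since $|\varphi_t'(y)|\lesssim y^{-2}$ uniformly in $t$, the outer part is
$O(\delta^{-1}g^*(s))$, where $g^*$ is the Hardy--Littlewood maximal function
of $g^{\rm o}$.  Also $\int_0^{\delta^2}\sigma\,dt\leq\frac43\delta^2$.  The
outer parts thus contribute $O(\int_0^1(g^*)^2)$ in total, which is
$O(\|g\|_2^2)$ by the maximal theorem on the circle.
\end{proof}

\section{Finite tables: tie-breaking and the upper bounds}
\label{sec:tables}

Let $(p_{ij})$ be a dependent $m\times n$ table with positive margins.  Write
$r_i$ for its row masses, and put
\[
 u_i=r_1+\dots+r_i,\qquad\bar u_i=1-u_i,\qquad I_i=[u_{i-1},u_i],\qquad
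 \omega_i=u_i\bar u_{i-1}=u_{i-1}\bar u_i+r_i.
\]
A dagger marks the corresponding column quantity.  Since
$u_i+\bar u_{i-1}\geq1$,
\begin{equation}\label{eq:omega}
 d(x)\leq\min(u_i,\bar u_{i-1})\leq2\omega_i\qquad(x\in I_i).
\end{equation}
Breaking ties at random gives the checkerboard copula, with density
$p_{ij}/(r_ir_j^\dagger)$ on the cell $I_i\times I_j^\dagger$.  In this
section $\Da$ and $\Ra$ refer to the table, whereas $\Delta$, $\En$, $D^\circ$
and $R^\circ$ refer to that copula.  The function $\Delta$ is bilinear on each
cell.  Put
\[
 x_{ij}=\Delta(u_i,u_j^\dagger),\qquad
 A_i(v)=\Delta(u_{i-1},v),\qquad B_i(v)=\Delta(u_i,v).
\]

\begin{proposition}[tie-breaking comparison]\label{prop:ties}
For every such table,
\[
 \boxed{\qquad R^\circ\leq\tfrac94\Ra,\qquad|\Da-D^\circ|\lesssim\Ra.\qquad}
\]
\end{proposition}

We use two exact formulas of \citet[Cor.~7, Lemma~8, Prop.~11 and the proof
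of Prop.~10]{BD26}.  For $g=(g_1,\dots,g_{m-1})$ and $g_0=g_m=0$, define a
symmetric matrix $Q$ by $g^{\mathsf T}Qg=\sum_{i=1}^mQ_i(g_{i-1},g_i)$, where
\[
 Q_i(A,B)=r_i(A^2+B^2)+u_{i-1}\bar u_i(A-B)^2+r_i(\bar u_iA^2+u_{i-1}B^2).
\]
Let $\mathcal X=(x_{ij})_{0<i<m,\,0<j<n}$, and put
\[
 \xi_{ij}=x_{i-1,j}x_{i,j-1}-x_{i-1,j-1}x_{ij},\qquad
 y_{ij}=(\bar u_i,\;u_{i-1})
 \begin{pmatrix}x_{i-1,j-1}&x_{i-1,j}\\x_{i,j-1}&x_{ij}\end{pmatrix}
 \begin{pmatrix}\bar u_j^\dagger\\u_{j-1}^\dagger\end{pmatrix}.
\]
The formulas are
\begin{equation}\label{eq:BD}
 9\Ra=\operatorname{tr}(Q\mathcal XQ^\dagger\mathcal X^{\mathsf T}),\qquad
 3(\Da-\Ra)=\sum_{i,j}(\xi_{ij}^2-2y_{ij}\xi_{ij}).
\end{equation}
The sum may run over all cells, as $\xi_{ij}=0$ on those touching the
boundary.

\begin{lemma}[energy comparison]\label{lem:energy}
With $\lambda_i=1-r_i/(3\omega_i)\geq2/3$,
\begin{gather}
 \sum_{i,j}\lambda_i\lambda_j^\dagger\iint_{I_i\times I_j^\dagger}\Delta^2
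 \leq\Ra,\label{eq:cells}\\
 \sum_i\int_0^1\{r_i(A_i^2+B_i^2)+\omega_i(B_i-A_i)^2\}\,dv\lesssim\Ra.
 \label{eq:rows}
\end{gather}
\end{lemma}

\begin{proof}
Expansion gives
\[
 Q_i(A,B)-r_i(A^2+AB+B^2)
 =u_i\bar u_iA^2+u_{i-1}\bar u_{i-1}B^2-(2\omega_i-r_i)AB.
\]
The first two coefficients on the right have product
$\omega_i(\omega_i-r_i)$.  By AM--GM, the right side is at least
\[
 -(\sqrt{\omega_i}-\sqrt{\omega_i-r_i})^2(AB)_+
 \geq-\frac{r_i^2}{3\omega_i}(A^2+AB+B^2).
\]
Identifying $g$ with its linear interpolant on the grid $(u_i)$, we obtain
\[
 g^{\mathsf T}Qg\geq3\sum_i\lambda_i\int_{I_i}g^2\geq2\int_0^1g^2.
\]
The trace in \eqref{eq:BD} is monotone in each of the positive semidefinite
matrices $Q$ and $Q^\dagger$.  Using the first bound for both gives
\eqref{eq:cells}.  Using the second for $Q^\dagger$ alone gives
$2\sum_i\int Q_i(A_i,B_i)\,dv\leq9\Ra$.  The integrand in \eqref{eq:rows} is
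at most $3Q_i(A_i,B_i)$, so \eqref{eq:rows} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ties}]
The first assertion is contained in \eqref{eq:cells}.

\step{An exact difference.}
Let $\bar x_{ij}$ be the mean of $\Delta$ over the cell $(i,j)$.  On that
cell, $\Delta_u\Delta_v-\Delta\Delta_{uv}$ is constant and equals
$\xi_{ij}/(r_ir_j^\dagger)$.  For $u$ off the grid, $\Delta^2\Delta_u$ is
Lipschitz in $v$ and vanishes at $v=0,1$.  Hence
$-2\iint\Delta\Delta_u\Delta_v=\iint\Delta^2\Delta_{uv}=D^\circ-R^\circ$, and
so $\sum\xi_{ij}\bar x_{ij}=-\frac32(D^\circ-R^\circ)$.  Together with
\eqref{eq:BD}, this gives
\begin{equation}\label{eq:difference}
 \Da-D^\circ=\Ra-R^\circ
 +\frac13\sum_{i,j}\xi_{ij}\{\xi_{ij}+2(\bar x_{ij}-y_{ij})\}.
\end{equation}

\step{Reduction to one row.}
Let $\alpha_{ij}$ be the mean of $|B_i-A_i|+r_i(|A_i|+|B_i|)$ over
$I_j^\dagger$.  Let $\alpha_{ij}^\dagger$ be the same quantity with rows and
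columns interchanged.  The supremum norm of an affine function on an interval
is comparable to its mean absolute value.  The oscillation of $\Delta$ on the
cell is therefore $O(\alpha_{ij}+\alpha_{ij}^\dagger)$.

This oscillation bounds $|\xi_{ij}|$, since $|\Delta|\leq1/4$.  Moreover,
$y_{ij}$ combines the four corner values with nonnegative weights of total
$(1-r_i)(1-r_j^\dagger)$.  So $|\bar x_{ij}-y_{ij}|$ is at most the
oscillation plus $(r_i+r_j^\dagger)|\bar x_{ij}|$, and the latter term is at
most $\alpha_{ij}+\alpha_{ij}^\dagger$.  The braces in \eqref{eq:difference}
are thus $O(\alpha_{ij}+\alpha_{ij}^\dagger)$.

By transposition it remains to show $\sum|\xi_{ij}|\alpha_{ij}\lesssim\Ra$.
The function $W_i=A_i'B_i-A_iB_i'$ equals $\xi_{ij}/r_j^\dagger$ on
$I_j^\dagger$.  By \eqref{eq:rows}, it suffices to prove for each row, with
the index $i$ suppressed, that
\begin{equation}\label{eq:strip}
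 \int_0^1|W|\,\{|B-A|+r(|A|+|B|)\}\,dv
 \lesssim\int_0^1\{r(A^2+B^2)+\omega(B-A)^2\}\,dv.
\end{equation}

\step{The row estimate.}
Reversing the order of the rows replaces $(A,B)$ by $(-B,-A)$ and preserves
both sides.  We may therefore assume $u_i\leq\bar u_{i-1}$, so that
$u_i\leq2\omega$.  Put $k=u_i/r\geq1$.  For $p=1,2$, let
\[
 \phi_p=\1_{[0,u_{i-1})}+pk\1_{I_i},\qquad f_p=f_{\phi_p}=A+pk(B-A).
\]
Then $\bar\phi_p\leq3u_i$ and $0\leq\phi_q\leq2\phi_p$ for $p,q\in\{1,2\}$.
Hence $|f_q'|\leq2(w_{\phi_p}+\bar\phi_p)$, and Lemma~\ref{lem:reweight}
gives
\[
 \int_0^1f_p^2|f_q'|\leq12u_i\int_0^1f_p^2.
\]
Now $kW=f_1'f_2-f_1f_2'$.  Since $kr\leq1\leq k$, we also have
$k\{|B-A|+r(|A|+|B|)\}\lesssim|f_1|+|f_2|$.  Up to constants, the left side of
\eqref{eq:strip} is therefore at most
\[
 \frac1{k^2}\int_0^1(f_1^2+f_2^2)(|f_1'|+|f_2'|)
 \lesssim\frac{u_i}{k^2}\int_0^1\{A^2+k^2(B-A)^2\}.
\]
As $u_i/k^2\leq r$ and $u_i\leq2\omega$, this proves \eqref{eq:strip}.
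\end{proof}

\begin{proposition}[finite upper bounds]\label{prop:finite}
Every such table satisfies $\Da\lesssim\Ra\log(1/\Ra)$ and
$\Da\lesssim\Ra\log m$.  Uniformly over tables with
$p_{ij}\leq Kr_ir_j^\dagger$, we have $\Da\leq\{2+o(1)\}\Ra\log K$ as
$K\to\infty$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:ties}, it suffices to bound $D^\circ$ in place of
$\Da$.  The first bound follows from Proposition~\ref{prop:copula}(i), because
$R^\circ\leq\frac94\Ra\leq\frac1{16}$ and $x\log(1/x)$ increases on
$(0,\frac1{16}]$.  For the other two, put $g=\Delta(\cdot,v)$.  By
\eqref{eq:omega}, $I_i$ can meet $E_\delta$ only if $\delta<8\omega_i$.

\step{The number of rows.}
Cauchy--Schwarz gives
$V_\delta(g)^2\leq m\sum_{i:\,8\omega_i>\delta}(B_i-A_i)^2$, so
$\sum_\delta\delta V_\delta(g)^2\leq16m\sum_i\omega_i(B_i-A_i)^2$.
Lemma~\ref{lem:variation} and \eqref{eq:rows} yield
$\int_\Omega\sigma\En\lesssim m\Ra$.  Apply
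Proposition~\ref{prop:copula}(ii) with $\eps=1/m$.

\step{The density bound.}
Here we must avoid the factor $9/4$ between $R^\circ$ and $\Ra$.  Fix
$0<\eta\leq1/2$.  Call row $i$ \emph{heavy} if $r_i>\eta\omega_i$ and
\emph{light} otherwise, and classify columns in the same way.  A light row has
$\lambda_i\geq1-\eta/3$, and every row has $\lambda_i\geq2/3$.  Hence
\[
 \lambda_i\lambda_j^\dagger\geq\frac{1-\eta}2
 \bigl(\1\{\text{row $i$ is light}\}+\1\{\text{column $j$ is light}\}\bigr).
\]
By \eqref{eq:cells}, after transposing the table if necessary,
\begin{equation}\label{eq:light}
 \sum_{i\text{ light}}\iint_{I_i\times[0,1]}\Delta^2\leq\frac{\Ra}{1-\eta}.
\end{equation}

Write $g=g_0+g_1$, with $g_0$ supported on the light rows and $g_1$ on the
heavy rows.  A heavy interval meeting $E_\delta$ has length greater than
$\eta\delta/8$.  Since $E_\delta$ consists of at most two intervals of length
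at most $2\delta$, there are $O(1/\eta)$ such heavy intervals.  As $g$ is
affine on $I_i$, the variation of $g\1_{I_i}$, including its jumps, is
$O(r_i^{-1/2}\|g\1_{I_i}\|_2)$.  Thus
\[
 \sum_\delta\delta V_\delta(g_1)^2\lesssim
 \frac1\eta\sum_{i\text{ heavy}}\frac{\omega_i}{r_i}\|g\1_{I_i}\|_2^2
 \leq\frac{\|g\|_2^2}{\eta^2}.
\]
With $\eps=\eta^4$, Lemma~\ref{lem:variation} gives
\[
 \int_{\{\sigma>1/\eps\}}(\nabla g_1)^2
 \leq\eps\int_\Omega\sigma(\nabla g_1)^2\lesssim\eta^2\|g\|_2^2.
\]
For $g_0$ use \eqref{eq:parseval} and \eqref{eq:light}.  Integrating over $v$
and applying Minkowski's inequality, we obtain
$\int_{\{\sigma>1/\eps\}}\En\leq\{1+O(\eta)\}\Ra$.  The checkerboard density
is at most $K$, so Proposition~\ref{prop:copula}(iii) gives
\[
 \sqrt{D^\circ/\Ra}\leq\{1+O(\eta)\}\sqrt{\Lambda_K}
 +O\bigl(\sqrt{\log(1/\eta)}\bigr).
\]
Take $\eta=1/\log K$.
\end{proof}

\section{Passage to arbitrary laws and sharpness}
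\label{sec:sharp}

\subsection{Lacunary copulas}

Write $\mathrm e(x)=e^{2\pi ix}$.  A nonnegative trigonometric polynomial
$c=1+\sum_{kl\neq0}\hat c(k,l)\,\mathrm e(ku+lv)$ is a copula density.
Termwise integration gives
\begin{equation}\label{eq:Gamma}
 -4\pi^2\Delta=\Gamma(u,v)-\Gamma(u,0)-\Gamma(0,v)+\Gamma(0,0),\qquad
 \Gamma=\sum_{kl\neq0}\frac{\hat c(k,l)}{kl}\,\mathrm e(ku+lv).
\end{equation}
Both constructions use the phases
\[
 \theta_j=q^ju+q^{n+1-j}v\quad(1\leq j\leq n),
\]
where $q$ is an integer.  Their frequencies all lie on the hyperbola $kl=N$,
with $N=q^{n+1}$.  They therefore enter $\Gamma$ with equal weights, while the
density can concentrate where they reinforce one another.

\begin{lemma}[Riesz products]\label{lem:riesz}
For each $n\geq1$ there is a copula $C^{(n)}$ with a smooth density such that
\[
 R\asymp n16^{-n},\qquad\iint\Delta\,du\,dv=0,\qquad
 D\geq\Bigl(\int\Delta\,dC^{(n)}\Bigr)^2\geq\frac n{32}R.
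\]
\end{lemma}

\begin{proof}
Take $q=4$ and $c=\prod_{j=1}^n(1+\cos2\pi\theta_j)$.  The nonconstant terms
are indexed by $\nu\in\{-1,0,1\}^n\setminus\{0\}$.  They have coefficients
$2^{-\sum|\nu_j|}$ and frequencies $k=\sum\nu_j4^j$ and
$l=\sum\nu_j4^{n+1-j}$.  The values of $k$ are distinct and nonzero, as are
those of $l$.

The terms with a single nonzero $\nu_j$ have $kl=N$, and their squared
coefficients sum to $n/2$.  Suppose instead that the first and last nonzero
indices are $i$ and $i+p$, with $p\geq1$.  Then $|k|\geq\frac23\,4^{i+p}$ and
$|l|\geq\frac23\,4^{n+1-i}$, so $|kl|\geq\frac49\,4^pN$.  For fixed $i$ and
$p$ the squared coefficients sum to $\frac14(\frac32)^{p-1}$.  By Parseval's
identity,
\begin{gather*}
 \iint\Gamma c\geq\frac nN\Bigl\{\frac12-\frac9{16}
 \sum_{p\geq1}\frac{(3/2)^{p-1}}{4^p}\Bigr\}\geq\frac n{4N},\\
 \frac n{2N^2}\leq\iint\Gamma^2\leq\frac n{N^2}\Bigl\{\frac12+\frac{81}{64}
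 \sum_{p\geq1}\frac{(3/2)^{p-1}}{16^p}\Bigr\}\leq\frac{2n}{3N^2}.
\end{gather*}

The function $\Gamma$ is real and continuous with mean zero, so it vanishes
somewhere.  Translate $c$ on the torus so that $\Gamma(0,0)=0$, and let
$C^{(n)}$ be the resulting copula.  The two integrals above are unchanged.
The three remaining terms in \eqref{eq:Gamma} have mean zero and are
orthogonal.  They have equal norms because the frequencies are distinct.  Thus
$16\pi^4R=3\iint\Gamma^2$ lies between $3n/(2N^2)$ and $2n/N^2$.  Finally,
uniformity of the margins gives
$-4\pi^2\int\Delta\,dC^{(n)}=\iint\Gamma c\geq n/(4N)$, and the claims follow.
\end{proof}

For the sharp constant we replace the product by a general density of the
phases, and suppress the boundary terms in \eqref{eq:Gamma}.

\begin{lemma}[lacunary embedding]\label{lem:embedding}
Let $\Theta\leq K$ be a continuous probability density on the torus
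$(\mathbb R/\mathbb Z)^n$, with margins $\Theta_j$ not all uniform.  Put
\[
 H(\theta)=\sum_{j=1}^n\sum_{k\neq0}k^{-2}\,\widehat\Theta_j(k)\,
 \mathrm e(k\theta_j).
\]
Then $M_0(K)\geq\int H^2\Theta\big/\!\int H^2$.
\end{lemma}

\begin{proof}
Fej\'er means preserve the bounds on $\Theta$ and approximate $\Theta$ and $H$
uniformly.  So we may assume that $\Theta$ is a trigonometric polynomial.  Fix
$p\geq1$, let $\chi(u)=1-\cos^{2p}(\pi u)$, and put
\[
 c(u,v)=1+\chi(u)\chi(v)\{\Theta(\theta_1,\dots,\theta_n)-1\}\in[0,K].
\]
Let $q\to\infty$ with everything else fixed.  Consider a frequency $\nu\neq0$
of $\Theta$ whose first and last nonzero indices are $i\leq j$.  It produces
frequencies of $c$ with $k\sim\nu_jq^j$ and $l\sim\nu_iq^{n+1-i}$.  These are
eventually nonzero, so $c$ is a copula density.  Moreover, $N/(kl)$ tends to
$\nu_j^{-2}$ if $i=j$ and to zero otherwise.  Hence
$N\Gamma=\chi(u)\chi(v)H(\theta)+o(1)$ uniformly.  Since $\chi(0)=0$,
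\eqref{eq:Gamma} gives
\[
 -4\pi^2N\Delta=\chi(u)\chi(v)H(\theta)+o(1).
\]
For large $q$, the integral over the unit square of a fixed trigonometric
polynomial in $(u,v,\theta_1,\dots,\theta_n)$ equals its mean over the
$(n+2)$-dimensional torus.  Therefore
\[
 \frac DR\longrightarrow1+\Bigl(\frac{\int\chi^3}{\int\chi^2}\Bigr)^2
 \Bigl(\frac{\int H^2\Theta}{\int H^2}-1\Bigr).
\]
Now let $p\to\infty$.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:density}]
\emph{Upper bounds.}
By \citet[Lemma~14]{BD26}, there are nondecreasing maps $q_k$ of finite range
such that $\Da$ and $\Ra$ of $(q_k(X),q_k(Y))$ converge to those of $(X,Y)$.
These maps do not increase the number of values, and they preserve the
condition $P_{X,Y}\leq K\,P_X\otimes P_Y$.  Proposition~\ref{prop:finite}
therefore extends to all laws.

For atomless margins, $D$ and $R$ depend only on the copula.  Its checkerboard
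approximations on uniform grids converge uniformly, and hence weakly as
measures, so their values of $D$ and $R$ converge.  Thus
Proposition~\ref{prop:copula}(i) holds for every dependent copula.
Proposition~\ref{prop:copula}(iii) gives $M_0(K)\leq\Lambda_K$.

\step{Sharpness of the orders.}
For small $\rho$, Lemma~\ref{lem:riesz} provides $n\asymp\log(1/\rho)$ with
$R(C^{(n)})\geq\rho$ and $D/R\geq n/32$.

For tables, take $n=\lfloor\log m/\log17\rfloor$ and $(U,V)\sim C^{(n)}$, and
consider $(\lceil mU\rceil,\lceil mV\rceil)$.  The kernel $a$ depends only on
the weak order of its arguments \citep[Lemma~5]{BD26}.  Rounding creates a tie
among six observations with probability at most $30/m$.  It therefore changes
$\ts$ and $\Ra$, and hence $\Da$, by $O(1/m)=o(R(C^{(n)}))$.  So the table has
$\Da/\Ra\gtrsim\log m$ for large $m$.

\step{Sharpness of the constant.}
Let $K>2$, define $z_K$ by $\Pr(Z>z_K)=1/K$, and fix $0<z<z_K$.  Choose a
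smooth nondecreasing $\psi$ equal to $0$ on $(-\infty,z]$ and to $1$ on
$[(z+z_K)/2,\infty)$.  On the torus with its uniform measure, put
\[
 G_n=\sqrt{2/n}\,\sum_{j=1}^n\cos2\pi\theta_j,\qquad
 \Theta=\frac{\psi(G_n)}{\E\psi(G_n)}.
\]
By the central limit theorem, $\E\psi(G_n)\to\E\psi(Z)>1/K$.  Hence
$\Theta\leq K$ for large $n$.  Taylor expansion in the $j$th summand gives,
uniformly in $\theta_j$ and with a remainder depending on $\psi$,
\[
 \Theta_j(\theta_j)=1+\beta_n\sqrt{2/n}\,\cos2\pi\theta_j+O(1/n),\qquad
 \beta_n\longrightarrow\frac{\E\psi'(Z)}{\E\psi(Z)}>0.
\]
The remainders contribute to $H$ a sum of $n$ orthogonal terms, each of norm
$O(1/n)$.  Thus $H-\beta_nG_n\to0$ in $L^2$, and also in $L^2(\Theta)$ because
$\Theta\leq K$.  We have $\int G_n^2=1$, whereas $G_n\geq z$ wherever
$\Theta>0$.  Lemma~\ref{lem:embedding} gives $M_0(K)\geq z^2$.  Letting
$z\uparrow z_K$ and using the normal tail expansion, we conclude that
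\[
 M(K)\geq M_0(K)\geq z_K^2=2\log K-\log\log K+O(1).
\]
The statement about $\ts$ follows from \eqref{eq:decomp}.  Sharpness of its
lower coefficient as $K\to\infty$ is \citet[Thm.~1(v)]{BD26}, since each
finite table satisfies the density bound for some $K$.
\end{proof}

\section{Further consequences and comparison}

\subsection{Sample sizes of the tests}

Assume atomless margins, and put
\[
 L_{ij}(x,y)=\tfrac12(\1\{X_i\leq x\}-\1\{X_j\leq x\})
 (\1\{Y_i\leq y\}-\1\{Y_j\leq y\}).
\]
Its mean is $\Delta(x,y)$.  Let $\widehat D_N$ and $\widehat R_N$ be the
$U$-statistics with kernels $(L_{12}L_{34})(X_5,Y_5)$ and
$(L_{12}L_{34})(X_5,Y_6)$.  The $U$-statistic for $\ts$ is almost surely
$12\widehat D_N+24\widehat R_N$ \citep[Eq.~(6.1)]{DHS}.  Under independence,
$N$ times each of the three statistics converges in law to a positive multiple
of $\sum_{j,k\geq1}(Z_{jk}^2-1)/(jk)^2$, with independent standard normal
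$Z_{jk}$; see \citet[Secs.~3.3 and~5]{EZfast}.  This law is continuous and
unbounded above.

Each test rejects when its statistic exceeds the upper $\alpha$-quantile of
its null law.  Say that a test \emph{detects} a sequence of copulas $(C_n)$
with $N_n\to\infty$ observations if its power tends to one at every fixed
level $\alpha\in(0,1)$.

\begin{proposition}[a logarithmic gap in sample size]\label{prop:tests}
\leavevmode
\begin{enumerate}
\item If the $R$-test detects $(C_n)$ with $n$ observations, so does the
$\ts$-test.
\item If the $\ts$-test detects $(C_n)$ with $n$ observations, the $R$-test
detects it with $\lceil n\log n\rceil$ observations.
\item Let $N_n\to\infty$ with $N_n=o(n\log n)$.  There are copulas $C_n$ with
smooth densities that the $\ts$-test and the $D$-test detect with $n$
observations, although the power of the $R$-test with $N_n$ observations tends
to $\alpha$.
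\end{enumerate}
\end{proposition}

\begin{proof}
\emph{A criterion for detection.}
Condition either kernel on a single observation.  At least one of $L_{12}$ and
$L_{34}$ can still be averaged to $\Delta$, and the other is bounded by one.
By Jensen's inequality, the first Hoeffding projections of $\widehat D_N$ and
$\widehat R_N$ have variances at most $D$ and $R$, respectively.  Hoeffding's
variance formula then gives, for $T\in\{D,R,\ts\}$,
\[
 \E(N\widehat T_N)=NT,\qquad\operatorname{Var}(N\widehat T_N)\lesssim1+NT.
\]
If $N_nT(C_n)\to\infty$, Chebyshev's inequality gives detection.  Otherwise
$N_n\widehat T_{N_n}$ is tight along a subsequence, and detection fails at a
sufficiently small level.  Detection is therefore equivalent to
$N_nT(C_n)\to\infty$.

Part (i) now follows from $\ts\geq24R$.  For part (ii), suppose that
$n\ts\to\infty$.  Theorem~\ref{thm:main}(i) first forces $R\geq n^{-2}$
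eventually, and then gives $Rn\log n\gtrsim n\ts\to\infty$.

\step{Trivial power.}
Choose $\gamma_n\to\infty$ with $\gamma_n\leq\log n$ and
$\gamma_nN_n=o(n\log n)$.  By Lemma~\ref{lem:riesz}, there is $k\asymp\log n$
such that $C_n=C^{(k)}$ has $R\asymp\gamma_n/(n\log n)$.  Then
$n\ts\geq12nD\gtrsim\gamma_n\to\infty$, while $N_nR\to0$.

Copulas are uniformly Lipschitz, so $R\to0$ implies that $C_n$ converges
uniformly to the independence copula.  Couple each observation with a uniform
point of the square so that their distance tends to zero in probability.  Let
$\widehat R_N^{\,0}$ be the statistic computed from the uniform points.  The
difference $\widehat R_N-\widehat R_N^{\,0}$ is a $U$-statistic in the coupled
pairs, with mean $R$.  Its kernel is bounded and tends to zero in probability.
Its first projection has variance at most $R$, because that of
$\widehat R_N^{\,0}$ vanishes.  Hence
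\[
 N_n^2\,\E(\widehat R_{N_n}-\widehat R_{N_n}^{\,0})^2
 \lesssim(N_nR)^2+N_nR+o(1)\longrightarrow0.
\]
Thus $N_n\widehat R_{N_n}$ has the null limit law, which proves (iii).
\end{proof}

\subsection{Kendall's tau and Spearman's rho}

\citet[Prop.~16]{BD26} prove $\rho_S^2\leq324\Ra$ and
$\tau^2\leq\frac92\ts$ for every law.  Theorem~\ref{thm:main} turns the second
bound into
\[
 \tau^2\lesssim\Ra\log(1/\Ra).
\]
Here too the logarithm is needed.  For a copula, $\rho_S=12\iint\Delta$ and
$\tau=4\int\Delta\,dC+4\iint\Delta$.  The copula $C^{(n)}$ of
Lemma~\ref{lem:riesz} therefore has $\rho_S=0$ and
$\tau^2\geq nR/2\asymp R\log(1/R)$.  So $\Ra$ controls the square of
Spearman's rho up to a constant, but not the square of Kendall's tau.

\subsection{Outlook}

Theorem~\ref{thm:main} determines two orders of growth but not their leading
constants.  Lemma~\ref{lem:embedding} does not help with these, because it
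separates consecutive scales by an unbounded factor, whereas a bound on $m$ or
on $1/\Ra$ limits the range of scales available.  The second-order term in
Theorem~\ref{thm:density} is also open.  Our proof places $M_0(K)-2\log K$
between $-\log\log K-O(1)$ and $4\log\log K+O(1)$.

\end{document}
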